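# A note on betting inequalities for unequal-probability sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider confidence intervals for a finite population total when units are drawn without replacement and with unequal probabilities. Mathis [13] proved the regret-free and Symmetric Polynomial (SymPol) inequalities for simple random sampling. We prove the regret-free inequality, with the same constant, for every strongly Rayleigh design of fixed size, together with an order-invariant SymPol inequality. For the same designs we prove an explicit self-normalized bound that is asymptotic to the Gaussian tail. For Sampford's design, which realizes any prescribed inclusion probabilities, we construct an explicit finite-sample interval. On every sample, its endpoints lie within a constant multiple of the range of one weighted observation from those of the normal interval with Hájek's variance estimate.

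## 1 Introduction

Two conjectures of Gaffke [9] on independent nonnegative variables were settled in 2026. Ming et al. [14] showed that the best constant bet in hindsight obeys Markov's inequality. Vlassis and Thomas [19] showed that Gaffke's Dirichlet statistic $K_n$ is a p-value. Mathis [13] then examined both statements for a finite population. To state his result, let $e_k$ be the $k$th elementary symmetric polynomial and $B_k=e_k/\binom nk$.

**Theorem 1.1** (Mathis [13])**.** *Let $X_1,\dots,X_n$ be a simple random sample without replacement from $x_1,\dots,x_N\in[0,1]$, whose mean is $m>0$. Put $\widetilde E_i=X_i/m$ and $E_i=X_i/m_i$, where $m_i$ is the mean of the units remaining before draw $i$. Then $\mathsf P(\max_kB_k(\widetilde E_1,\dots,\widetilde E_n)\ge1/\alpha)\le\alpha$, and hence*

$$\mathsf P\Big(\sup_{\lambda\in[0,1]}\prod_{i=1}^n(1-\lambda+\lambda\widetilde E_i)\ge1/\alpha\Big)\le\alpha.\tag{1}$$

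*Both bounds also hold for $(E_i)$. However, $K_n(\widetilde E_1,\dots,\widetilde E_n)$ need not be a p-value.*

The proofs in [13] use the fact that all samples are equally likely, which excludes most survey and audit designs. The resulting intervals are also wider than the normal interval. As $N\to\infty$ they become the intervals of [14], whose half-width at the 95% level is asymptotically $\sqrt{2\log40}\approx2.72$ standard errors rather than $1.96$ [14, Section 4.3].

This leaves two questions. *Does (1) survive unequal inclusion probabilities? Can a finite-sample interval for such designs attain the normal width?* The following theorem summarizes our answers.

**Theorem 1.2** (Unequal-probability sampling; *informal*)**.** *Let $y_1,\dots,y_N\ge0$ have total $T>0$. Draw a set $S$ of $n$ units with inclusion probabilities $\pi_i$, and put $w_i=y_i/\pi_i$ and $\widehat T=\sum_{i\in S}w_i$.*

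*(i) For every strongly Rayleigh design, (1) holds with $\widetilde E_i=nw_i/T$, $i\in S$. Moreover, for all $z>0$,*

$$\mathsf P\Big(\widehat T-T\ge z\Big(\sum_{i\in S}w_i^2\Big)^{1/2}+\max_{i\in S}w_i\Big)\le\frac{\phi(z)}{\phi(z)+z\Phi(z)},\tag{2}$$

*where $\phi$ and $\Phi$ are the standard normal density and distribution function.*

*(ii) For Sampford's design and $\alpha<1/2$, there is an explicit bound $L_\alpha$ with $\mathsf P(T<L_\alpha)\le\alpha$ such that, on every sample,*

$$\big|L_\alpha-(\widehat T-z_\alpha\sqrt V)\big|\le C_\alpha\max_{i\in S}w_i.\tag{3}$$

*Here $z_\alpha=\Phi^{-1}(1-\alpha)$, $V$ is Hájek's variance estimate, and $C_\alpha$ depends only on $\alpha$.*

Simple random sampling is a special case of both parts. Part (i) shows that (1) comes from negative dependence and needs no exchangeability. Part (ii) places no condition on the population, the sampling fraction or the spread of the $\pi_i$. The constant $C_\alpha$ enters only the analysis and is not needed to compute $L_\alpha$.

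Section 2 describes the designs and earlier intervals. Section 3 states the results precisely, and Sections 4–6 prove them.

## 2 Sampling with unequal probabilities

The values $y_1,\dots,y_N\ge0$ are fixed, and the target is $T=\sum_iy_i$. A *design* is the law of a random set $S\subset[N]$ of fixed size $n$. We assume $\pi_i=\mathsf P(i\in S)>0$ and put $q_i=1-\pi_i$. We write $y(J)=\sum_{i\in J}y_i$, and likewise for other vectors. Simple random sampling (SRS) in Theorem 1.1 corresponds to

$$y_i=x_i/N,\qquad\pi_i=n/N,\qquad w_i=x_i/n,\qquad T=m.$$

We construct lower confidence bounds. If it is known that $w_i\le\bar b$ for all $i$, upper bounds follow by treating the population $\bar b\pi_i-y_i$, whose total is $n\bar b-T$.

A design is *strongly Rayleigh* if $g(\mathbf v)=\mathbb E\prod_{i\in S}v_i$ is nonzero whenever all $v_i$ have positive imaginary part. We use the following facts.

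**Proposition 2.1** (Borcea, Brändén and Liggett [3])**.** *The strong Rayleigh property is preserved by conditioning on the inclusion or exclusion of a unit, and by reweighting the law by $\prod_{i\in S}v_i$ with all $v_i>0$. It implies negative association: nondecreasing functions of disjoint sets of inclusion indicators have nonpositive covariance.*

Given $\pi_i\in(0,1)$ with sum $n$, *Sampford's design* is

$$\mathsf P(S)=\frac{\pi(S^c)}Z\prod_{i\in S}\frac{\pi_i}{q_i},\qquad|S|=n,\tag{4}$$

where $Z$ is a normalizing constant. Its inclusion probabilities are exactly $\pi_i$ [17]. Dropping the factor $\pi(S^c)$ gives *rejective sampling* with parameters $\pi_i$ [10]. Both designs reduce to SRS when the $\pi_i$ are equal.

Both are strongly Rayleigh, as are pivotal sampling in a fixed order [4] and determinantal designs with a projection kernel [3]. So is any stratified design that uses these independently within strata, because the polynomials $g$ multiply.

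### 2.1 Existing confidence intervals

Mathis asks for an interval that is valid in finite samples, adapts to variance and to asymmetry, and shrinks as $n\to N$. He also asks whether it can ignore the order of the draws. We add two requirements: it should allow unequal probabilities, and it should have the normal width.

For SRS, the empirical Bernstein–Serfling interval [1] and the betting intervals of [13, 20] adapt to the variance. The closest predecessor in width is the interval of Martinez-Taboada and Ramdas [12], which attains the normal width asymptotically. Its bets are chosen draw by draw, so it depends on the order. Rodríguez [16] obtains an order-invariant interval by applying $K_n$ to the sample multiplied by $1-(n-1)/N$. This correction can add a length of order $n/N$.

For unequal probabilities, exponential tail bounds are given in [2, 5, 8, 15]. They involve the range or a population variance, and they are of Chernoff type. Shekhar et al. [18] give betting confidence sequences for weighted draw-by-draw sampling. None of these works provides an interval meeting all the requirements above.

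## 3 Betting inequalities under unequal-probability designs

Throughout, $\alpha\in(0,1)$.

### 3.1 The regret-free and SymPol inequalities

Let $\pi_*=\min_i\pi_i$. Choose $\kappa_0,\dots,\kappa_{n-1}>0$ such that

$$\mathsf P(i\in S\mid I\subset S)\le\kappa_{|I|}\pi_i$$

whenever $|I|<n$, $i\notin I$ and $\mathsf P(I\subset S)>0$. For strongly Rayleigh designs, negative association allows $\kappa_j=1$. Put $A_0=1$ and

$$A_k=\sum_{(i_1,\dots,i_k)}\ \prod_{j=1}^k\frac{w_{i_j}}{\kappa_{j-1}\{T-\pi_*(w_{i_1}+\dots+w_{i_{j-1}})\}}.$$

The sum runs over sequences of distinct sampled units with positive values, so every denominator is positive.

**Theorem 3.1** (Regret-free and SymPol bounds)**.** *For every strongly Rayleigh design and every population with $T>0$,*

$$\mathsf P\Big(\sup_{\lambda\in[0,1]}\prod_{i\in S}\Big(1-\lambda+\lambda\frac{nw_i}T\Big)\ge1/\alpha\Big)\le\alpha\tag{5}$$

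*and*

$$\mathsf P\Big(\max_{0\le k\le n}A_k\ge1/\alpha\Big)\le\alpha.\tag{6}$$

The proof is in Section 4. With one unit per stratum, (5) is a statement about independent variables with unequal means, and that case is due to Ming et al. [14, Theorem 5.2].

For SRS we can take $\kappa_j=N(n-j)/\{n(N-j)\}$. Then $A_k$ is the average of $E_1\cdots E_k$ over all orderings of the sample, with $0/0=0$. It uses the depletion of the population but not the order of the draws.

**Proposition 3.2.** *For SRS with these $\kappa_j$, every sample satisfies $\max_kA_k\ge\max_kB_k(\widetilde E_1,\dots,\widetilde E_n)$.*

Thus (6) also sharpens the SymPol inequality for $(\widetilde E_i)$ in Theorem 1.1.

### 3.2 A bound with Gaussian tail

To get past the multiplier $\sqrt{2\log(1/\alpha)}$, we sum the symmetric polynomials instead of maximizing over them. For $J\subset[N]$ put

$$H(J)=\int_0^\infty e^{-\lambda T}\prod_{i\in J}(1+\lambda w_i)\,d\lambda=\sum_{k=0}^{|J|}\frac{k!\,e_k((w_i)_{i\in J})}{T^{k+1}}.$$

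**Theorem 3.3** (Gaussian tail)**.** *For every strongly Rayleigh design and every population with $T>0$, the statistic*

$$p^*=\Big(1+(\widehat T-T)_+\min_{j\in S}H(S\setminus j)\Big)^{-1}$$

*satisfies $\mathsf P(p^*\le\alpha)\le\alpha$. Consequently (2) holds.*

The right side of (2) is below $0.025$ at $z=2.03$, and it is asymptotic to $1-\Phi(z)$ as $z\to\infty$. No bound below $1-\Phi(z)$ is possible, since SRS from a sparse binary population approximates a Poisson count with large mean.

The sum of squares in (2) is not centered, so (2) is best suited to populations in which most values are small or zero. The next construction adds both centering and the finite-population correction.

### 3.3 The Sampford interval

Under (4), put

$$d=\sum_{k\in S}q_k=\pi(S^c),\qquad\bar w=\frac1d\sum_{k\in S}q_kw_k,\qquad V=\sum_{k\in S}q_k(w_k-\bar w)^2.$$

Up to the customary factor $n/(n-1)$, $V$ is Hájek's variance estimate [10].

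For a candidate total $t\ge y(S)$, let $c=(t-y(S))/d$. When $t=T$, this is the $\pi$-weighted mean of $w$ over the unsampled units. For $j,k\in S$ define

$$\beta_k=\pi_kw_k+q_kc,\qquad a_k(\lambda)=1+w_k\int_0^\lambda e^{\beta_kr}\,dr,\qquad M_j(\lambda)=e^{-\lambda t}\prod_{k\in S\setminus j}a_k(\lambda).\tag{7}$$

If $w_k\le c$, then $a_k>0$ on $\mathbb R$. If $w_k>c$, then $a_k$ is increasing and vanishes at $\beta_k^{-1}\log(1-\beta_k/w_k)<0$. Let $\lambda_0$ be the largest of these zeros, and set

$$p(t)=\max_{j\in S:\,w_j>c}\ \frac{\int_{\lambda_0}^0M_j(\lambda)\,d\lambda}{\int_{\lambda_0}^\infty M_j(\lambda)\,d\lambda}.\tag{8}$$

If no sampled $w_j$ exceeds $c$, set $\lambda_0=-\infty$ and $p(t)=1$. If $t<y(S)$, set $p(t)=0$. Finally, let

$$L_\alpha=\inf\{t:p(t)>\alpha\}.$$

To interpret (8), let all $\pi_k\to0$ with the $w_k$ fixed. Then $e^{-\lambda t}\prod_ka_k$ becomes the wealth $\prod_k(1-\theta+\theta nw_k/t)$ of the constant bet $\theta=1-e^{-c\lambda}$. So (8) is the share of integrated wealth held by negative bets, after one large observation is left out.

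**Theorem 3.4** (Validity)**.** *For Sampford's design and every nonnegative population, $\mathsf P(p(T)\le\alpha)\le\alpha$. Hence $\mathsf P(T<L_\alpha)\le\alpha$.*

The first bound can be attained. If only unit $j$ has a nonzero value, then $p(T)=\pi_j$ when $j\in S$ and $p(T)=1$ otherwise. Populations of this form are the ones on which $K_n$ fails in the first counterexample of [13].

**Theorem 3.5** (Length)**.** *For $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ such that (3) holds for all $N$, $n$, $\pi$, $y$ and $S$. The constant can be chosen bounded on compact subsets of $(0,1/2)$.*

The reflection $w_i\mapsto\bar b-w_i$ leaves $V$ unchanged. The two-sided $(1-\alpha)$-interval therefore has endpoints $\widehat T\pm z_{\alpha/2}\sqrt V+O_\alpha(\bar b)$. It lies inside $[y(S),y(S)+\bar bd]$. For SRS from $[0,1]$, its length is thus at most $1-n/N$, and its endpoints are

$$\bar X\pm z_{\alpha/2}\,\widehat\sigma\sqrt{\frac{1-n/N}n}+O_\alpha\Big(\frac1n\Big),\qquad\widehat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2,$$

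uniformly over all samples and all $n<N$.

The order $1/n$ cannot be reduced. Suppose $n\le N/2$ and $\alpha<1/2$. A binary population with $\lfloor N/(2n)\rfloor$ ones yields the all-zero sample with probability at least $1/2$. On that sample, any valid nonrandomized interval based on the observed values must contain both $0$ and a mean of at least $1/(4n)$.

A small change of level transfers the result to rejective sampling.

**Corollary 3.6** (Rejective sampling)**.** *Let $\nu$ be the rejective design with parameters $\pi_i$, and compute all quantities above from these parameters. Suppose $\alpha<1/2$ and $\bar d:=\mathbb E_\nu d\ge8\log(1/\alpha)$. Put $\alpha'=\alpha\big(1-\sqrt{2\log(1/\alpha)/\bar d}\big)$. Then $\nu(T<L_{\alpha'})\le\alpha$, and*

$$\big|L_{\alpha'}-(\widehat T-z_\alpha\sqrt V)\big|\le C'_\alpha\Big(1+\sqrt{d/\bar d}\Big)\max_{i\in S}w_i.$$

## 4 Proofs for strongly Rayleigh designs

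**Step 0: An order on samples.** Label the units so that $w_1\ge\dots\ge w_N$. Adapting the terminology of [13], call a function $F$ on $n$-subsets *swap-increasing* if

$$F(R\cup i)\ge F(R\cup j)\quad\text{whenever }|R|=n-1,\ i<j,\ i,j\notin R.$$

Call $F$ *swap-decreasing* if $-F$ is swap-increasing. The lemmas of this section hold for any strongly Rayleigh law of fixed size, including laws that always or never sample some unit. Comparing the two laws obtained by conditioning on a unit is a standard device [7, 15].

**Lemma 4.1.** *If $F$ and $G$ are swap-increasing, then $\operatorname{Cov}(F(S),G(S))\ge0$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\xi=1\{1\in S\}$. Given $\xi$, the set $S\setminus1$ is strongly Rayleigh of fixed size, and $F,G$ are swap-increasing functions of it. Hence $\operatorname{Cov}(F,G\mid\xi)\ge0$. By the law of total covariance, it remains to show that $\mathbb E[F\mid\xi]$ and $\mathbb E[G\mid\xi]$ are nondecreasing in $\xi$.

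For $R\subset\{2,\dots,N\}$ define

$$\widetilde F(R)=\begin{cases}\max F,&|R|<n-1,\\F(R\cup1),&|R|=n-1,\\F(R),&|R|=n,\\\min F,&|R|>n.\end{cases}\tag{9}$$

Then $\widetilde F$ is nonincreasing under inclusion and $F(S)=\widetilde F(S\setminus1)$. Negative association gives $\operatorname{Cov}(\xi,F)\ge0$, and the same argument applies to $G$. □

The next lemma is the demi-supermartingale argument of [14].

**Lemma 4.2.** *Let $Y_0=1,Y_1,\dots,Y_K$ be nonnegative and swap-increasing. Suppose $\mathbb E[(Y_{k+1}-Y_k)G]\le0$ for all $k<K$ and all swap-decreasing $G\ge0$. Then $\mathsf P(\max_kY_k\ge x)\le1/x$ for $x>0$.*

*Proof.* Let $\tau$ be the first $k$ with $Y_k\ge x$. Each $1\{\tau>k\}$ is swap-decreasing, so

$$\mathbb EY_{\tau\wedge K}=1+\sum_{k<K}\mathbb E[(Y_{k+1}-Y_k)1\{\tau>k\}]\le1.$$

Now apply Markov's inequality. □

**Step 1: Proof of (5).** Put $\widetilde E_i=nw_i/T$ and $\Pi_\lambda=\prod_{i\in S}(1-\lambda+\lambda\widetilde E_i)$.

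The polynomial $r\mapsto g(r+\widetilde E_1,\dots,r+\widetilde E_N)$ is monic of degree $n$ with nonnegative coefficients. It has no zero in the upper half-plane, so it equals $\prod_{l=1}^n(r+\theta_l)$ with all $\theta_l\ge0$. Comparing coefficients gives $\sum_l\theta_l=\sum_i\pi_i\widetilde E_i=n$. By homogeneity and the arithmetic–geometric mean inequality,

$$\mathbb E\Pi_\lambda=\prod_{l=1}^n(1-\lambda+\lambda\theta_l)\le1.$$

For $\lambda<1$, the ratio $Y_\lambda=\Pi_\lambda/\mathbb E\Pi_\lambda$ is therefore at least $\Pi_\lambda$. It is also swap-increasing.

Let $0\le\lambda<\lambda'<1$. The design reweighted by $Y_\lambda$ is strongly Rayleigh, and $Y_{\lambda'}/Y_\lambda$ has mean one under it. This ratio is swap-increasing because $(1-\lambda'+\lambda'v)/(1-\lambda+\lambda v)$ increases in $v$. Lemma 4.1 for the reweighted design gives $\mathbb E[Y_{\lambda'}G]\le\mathbb E[Y_\lambda G]$ for every swap-decreasing $G$.

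Fix $0<x<1/\alpha$. For each of the finitely many samples in the event of (5), choose $\lambda<1$ with $\Pi_\lambda\ge x$. Apply Lemma 4.2 along the increasing sequence formed by these values and $0$. The event has probability at most $1/x$. Let $x\uparrow1/\alpha$. □

**Step 2: Proof of (6).** Each $A_k$ is swap-increasing, since raising a value increases numerators and decreases denominators. Group the terms of $A_k$ by the set $I=\{i_1,\dots,i_k\}$. This gives constants $\gamma_I\ge0$ with

$$A_k=\sum_{|I|=k}\gamma_I1\{I\subset S\},\qquad A_{k+1}=\sum_{|I|=k}\gamma_I1\{I\subset S\}\frac{w(S\setminus I)}{r_I},$$

where $r_I=\kappa_k(T-\pi_*w(I))$. If $r_I=0$, all values outside $I$ vanish and we omit that term from the second sum. We have

$$\mathbb E[w(S\setminus I)\mid I\subset S]\le\kappa_k(T-y(I))\le r_I.$$

Let $G\ge0$ be swap-decreasing. Lemma 4.1, applied conditionally on $I\subset S$, gives

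$$\mathbb E[G\,w(S\setminus I)\mid I\subset S]\le r_I\,\mathbb E[G\mid I\subset S].$$

Summing over $I$ yields $\mathbb E[GA_{k+1}]\le\mathbb E[GA_k]$, so Lemma 4.2 applies. □

*Proof of Proposition 3.2.* If $\bar X\le m$, Maclaurin's inequality gives $B_k\le1=A_0$ for all $k$. Otherwise fix $k\ge1$ with $B_k>0$. Choose a sequence $(i_1,\dots,i_k)$ of distinct sampled units with probability proportional to $\prod_jx_{i_j}$, and write $\mathbb E'$ for this expectation. Then

$$\frac{A_k}{B_k}=\mathbb E'\prod_{j=1}^{k-1}\frac{(N-j)m}{Nm-x_{i_1}-\dots-x_{i_j}}.$$

Each index equals $i$ with probability proportional to $\omega_i=x_ie_{k-1}(x_{S\setminus i})$. These weights are ordered like the values, because $\omega_i-\omega_l=(x_i-x_l)e_{k-1}(x_{S\setminus\{i,l\}})$. Chebyshev's sum inequality gives $\mathbb E'x_{i_j}\ge\bar X>m$. Where its denominators are positive, the displayed product is log-convex and coordinatewise nondecreasing. It equals one when every value is $m$. Jensen's inequality now gives $A_k\ge B_k$. □

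**Step 3: A leave-one-out inequality.**

**Lemma 4.3.** *Let $T=\mathbb Ew(S)$. If $h\ge0$ is nondecreasing under inclusion and $G\ge0$ is swap-decreasing, then*

$$\mathbb E\Big[G(S)\Big\{\sum_{j\in S}w_jh(S\setminus j)-Th(S)\Big\}\Big]\le0.\tag{10}$$

*Proof.* We again use induction on $N$, starting from $N=0$. Put $\xi=1\{1\in S\}$ and $R=S\setminus1$. Write $\mathbb E_a$ for expectation given $\xi=a$, and let $T_a=\mathbb E_aw(R)$. The induction hypothesis gives

$$\mathbb E_a\Big[G\sum_{j\in R}w_jh(S\setminus j)\Big]\le T_a\,\mathbb E_a[Gh(S)].\tag{11}$$

If $\pi_1=0$, this is (10). If $\pi_1=1$, then (10) follows from (11), $T=w_1+T_1$ and $h(R)\le h(S)$.

Otherwise let $D=w_1+T_1-T_0$. Lemma 4.1 for $\xi$ and $w(S)$ gives $D\ge0$, and negative association gives $D\le w_1$. Also

$$T-T_0=\pi_1D,\qquad T-T_1=w_1-q_1D\ge0.$$

By (11), the left side of (10) is at most

$$\pi_1\mathbb E_1\big[G\{w_1h(R)-(w_1-q_1D)h(S)\}\big]-q_1\pi_1D\,\mathbb E_0[Gh(R)].$$

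Since $h(S)\ge h(R)$, this is at most

$$\pi_1q_1D\,\big\{\mathbb E_1[Gh(R)]-\mathbb E_0[Gh(R)]\big\}.$$

Applying (9) to $-G$ writes $G(S)$ as a nonnegative nondecreasing function of $R$. The product $Gh(R)$ is then nondecreasing in $R$, so the last difference is nonpositive by negative association. □

**Step 4: Proof of Theorem 3.3.** Put $\Delta=\widehat T-T$ and $\gamma=(1-\alpha)/\Delta_+\in(0,\infty]$. The function $\gamma$ is swap-decreasing, and $H$ is nondecreasing under inclusion. Apply Lemma 4.3 with $h=1\{\alpha H>s\}$ and $G=1\{\gamma>s\}$, and integrate over $s>0$. This gives $\mathbb E\Gamma\le\alpha$, where

$$\Gamma=\alpha+\sum_{j\in S}w_j\min\{\gamma,\alpha H(S\setminus j)\}-T\min\{\gamma,\alpha H(S)\}.$$

Integration by parts gives $TH(S)=1+\sum_{j\in S}w_jH(S\setminus j)$. For fixed $S$, regard $\Gamma$ as a function of a free variable $\gamma\ge0$. It equals $\alpha$ at zero, is concave on $[0,\alpha H(S)]$, and vanishes for $\gamma\ge\alpha H(S)$. Hence $\Gamma\ge0$.

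If $p^*\le\alpha$, then $\gamma\le\alpha\min_jH(S\setminus j)$, and so $\Gamma=\alpha+\gamma\Delta=1$. Therefore $\mathsf P(p^*\le\alpha)\le\mathbb E\Gamma\le\alpha$.

For (2), let $Q=\sum_{i\in S}w_i^2$, which is positive on the event in question. On that event, the bound $1+v\ge e^{v-v^2/2}$ for $v\ge0$ gives, for every $j\in S$,

$$H(S\setminus j)\ge\int_0^\infty e^{\lambda z\sqrt Q-\lambda^2Q/2}\,d\lambda=\frac{\Phi(z)}{\phi(z)\sqrt Q}.$$

Since also $\Delta\ge z\sqrt Q$, the statistic $p^*$ is at most the right side of (2). □

## 5 Proof of the Sampford interval's validity

As in Step 4 above, we construct $\Gamma\ge0$ with mean at most $\alpha$ that equals one on the rejection event. Leave-one-out arguments for independent data are developed by Zhu and Duchi [21] and in [11], which also takes the smaller of two bets. A similar two-piece form appears in the solution of the Stein–Chen equation for a half-line [6]. The factors (7) are chosen to make such an argument work under (4).

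**Step 1: Identities on a fixed sample.** Fix $S$ and $t\ge y(S)$. Put $u_k=w_k-c$ and $\delta_k=q_ku_k$. From (7),

$$\sum_{k\in S}\beta_k=t,\qquad\beta_k=c+\pi_ku_k,\qquad a_k'=\beta_ka_k+\delta_k.$$

The interval $(\lambda_0,\infty)$ is exactly the set on which all $a_k$ are positive. Let $M=e^{-\lambda t}\prod_{k\in S}a_k$ and $\psi_k=e^{-c\lambda}a_k$. On that interval,

$$M'=\sum_{j\in S}\delta_jM_j,\qquad(\log\psi_k)'=u_k\Big(\pi_k+\frac{q_k}{a_k}\Big).\tag{12}$$

For the rest of this section, sums over $j$ omit the indices with $\delta_j=0$. For the other indices put

$$H_j^+=\int_0^\infty M_j,\qquad H_j^-=\int_{\lambda_0}^0M_j.$$

Each $H_j^+$ is finite, because $\beta_j>0$ and $M_j(\lambda)\le e^{-\beta_j\lambda}\prod_{k\ne j}(1+w_k\lambda)$ for $\lambda\ge0$. We have $M(0)=1$ and $M\ge0$, and $M(\lambda_0)=0$ when $\lambda_0$ is finite. Integrating (12) therefore gives

$$\sum_j\delta_jH_j^+\ge-1,\qquad\text{and}\qquad\sum_j\delta_jH_j^-=1\ \text{ if }\lambda_0>-\infty.\tag{13}$$

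Now take $t=T$ and define

$$h_j(S)=\min\{\alpha H_j^+,(1-\alpha)H_j^-\},\qquad\Gamma=\alpha+\sum_j\delta_jh_j(S).$$

**Step 2: A pointwise lower bound.**

**Lemma 5.1.** *On every sample, $\Gamma\ge1\{p(T)\le\alpha\}$.*

*Proof.* If no $\delta_j$ is positive, then $p(T)=1$, and $\Gamma\ge\alpha(1+\sum_j\delta_jH_j^+)\ge0$ by (13).

Otherwise put $\rho_j=H_j^-/(H_j^-+H_j^+)$. Then $h_j=\alpha H_j^+$ for $\alpha\le\rho_j$, and $h_j=(1-\alpha)H_j^-$ for $\alpha\ge\rho_j$.

Suppose $\delta_i>0>\delta_j$. By (12), the ratio $M_j/M_i=\psi_i/\psi_j$ is increasing and equals one at zero. Hence $H_j^+\ge H_i^+$ and $H_j^-\le H_i^-$, so $\rho_j\le\rho_i$. With $\rho_*=\min_{\delta_i>0}\rho_i$, we obtain

$$\rho_j\le\rho_*\le\max_{\delta_i>0}\rho_i=p(T)\qquad\text{whenever }\delta_j<0.$$

Regard $\Gamma$ as a function of $\alpha$.

*Case 1: $\alpha\le\rho_*$.* Here $h_j=\alpha H_j^+$ when $\delta_j>0$, and $h_j\le\alpha H_j^+$ when $\delta_j<0$. So $\Gamma\ge0$ by the first part of (13).

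*Case 2: $\alpha\ge p(T)$.* Every $h_j$ equals $(1-\alpha)H_j^-$. So $\Gamma=1$ by the second part of (13).

*Case 3: $\rho_*\le\alpha\le p(T)$.* On this interval the terms with $\delta_j<0$ are affine in $\alpha$, and those with $\delta_j>0$ are concave. Thus $\Gamma$ is concave there. It is nonnegative at both endpoints by Cases 1 and 2, and hence throughout. □

**Step 3: The mean.**

**Lemma 5.2.** *Under Sampford's design, $\mathbb E\Gamma\le\alpha$.*

*Proof.* For a proper subset $J$ of $[N]$, write $c_J=y(J^c)/\pi(J^c)$. Since $t=T$, the value of $c$ on the sample $S$ is $c_S$.

Fix $R$ with $|R|=n-1$, and let $S=R\cup j$ with $j\notin R$. Direct calculation gives

$$\pi(S^c)(w_j-c_S)=\pi(R^c)(w_j-c_R),\qquad\pi(S^c)(c_R-c_S)=\pi_j(w_j-c_R).\tag{14}$$

By (4) and the first identity,

$$\mathsf P(S)\,\delta_j=\eta_R\,\pi_j(w_j-c_R),\qquad\text{where }\eta_R=\frac{\pi(R^c)}Z\prod_{k\in R}\frac{\pi_k}{q_k}.$$

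Consequently

$$\mathbb E\Gamma-\alpha=\sum_{|R|=n-1}\eta_R\sum_{j\notin R}\pi_j(w_j-c_R)\,h_j(R\cup j).\tag{15}$$

We show that each inner sum is nonpositive. Write $a_k(\lambda;c)$ to display the dependence on $c$. For $\lambda$ of either sign,

$$\partial_ca_k(\lambda;c)=w_kq_k\int_0^\lambda re^{\beta_kr}\,dr\ge0.\tag{16}$$

Define

$$m_R(\lambda)=e^{-\lambda T}\prod_{k\in R}\big(a_k(\lambda;c_R)\big)_+,\qquad h_R=\min\Big\{\alpha\int_0^\infty m_R,\ (1-\alpha)\int_{-\infty}^0m_R\Big\}.$$

The quantity $h_j(R\cup j)$ is given by the same formula with $m_R$ replaced by

$$e^{-\lambda T}\,1\{a_j(\lambda;c_S)>0\}\prod_{k\in R}\big(a_k(\lambda;c_S)\big)_+.$$

If $w_j>c_R$, then $c_S<c_R$ by (14), and (16) gives $h_j(R\cup j)\le h_R$. If $w_j<c_R$, then $c_S>c_R>w_j$. The indicator is then identically one, and (16) gives $h_j(R\cup j)\ge h_R$.

Now $\sum_{j\notin R}\pi_j(w_j-c_R)=0$. So either the inner sum in (15) is empty, or some $w_j<c_R$, in which case $h_R$ is finite. In the second case the inner sum is at most $h_R\sum_{j\notin R}\pi_j(w_j-c_R)=0$. □

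The two lemmas give $\mathsf P(p(T)\le\alpha)\le\mathbb E\Gamma\le\alpha$. Since $T<L_\alpha$ implies $p(T)\le\alpha$, Theorem 3.4 follows. □

## 6 Proof of the length bound

If all sampled values vanish, then $L_\alpha=\widehat T=V=0$. Otherwise we may assume $\max_{k\in S}w_k=1$, because (8) is unchanged when $y$ and $t$ are rescaled together. Put $\Delta=\widehat T-t$. For $t\ge y(S)$,

$$\Delta=\sum_{k\in S}\delta_k=d(\bar w-c),\qquad\sigma^2:=\sum_{k\in S}q_ku_k^2=V+\Delta^2/d.$$

If $0\le c<1$, then $\sigma>0$ and $|\bar w-c|\le1$, so

$$V\le\sigma^2\le V+|\Delta|.\tag{17}$$

**Step 1: Approximating the p-value.**

**Lemma 6.1.** *Suppose $0\le c<1$. There is an absolute constant $C$, and for each $K$ a constant $C_K$, such that:*

*(a) $p(t)\le C(1+\sigma)/\Delta$ if $\Delta>0$, and $1-p(t)\le C(1+\sigma)/|\Delta|$ if $\Delta<0$;*

*(b) $|p(t)-\Phi(-\Delta/\sigma)|\le C_K/\sigma$ if $|\Delta|\le K\sigma$.*

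*Proof.* It suffices to prove these bounds for each ratio $\rho_j$ in (8), where $u_j>0$. Substitute $s=\int_0^\lambda e^{-cr}dr$. Then $M_j\,d\lambda=f(s)\,ds$ with $f=e^{c\lambda}M_j$. Extend $f$ by zero outside the image of $(\lambda_0,\infty)$. We have $f(0)=1$ and $\rho_j=\int_{-\infty}^0f\big/\int_{\mathbb R}f$.

By the identities of Section 5, Step 1,

$$\ell(s):=\frac d{ds}\log f=-\pi_ju_je^{c\lambda}+\sum_{k\ne j}\frac{\delta_k}{\psi_k}.$$

Each term is nonincreasing by (12), so $f$ is log-concave.

Let $|s|\le1/4$. Then $|\lambda|\le1/3$ and $\lambda=s+O(s^2)$, with absolute implied constants. Since $w_k,\beta_k\in[0,1]$, we have $|a_k-1|\le e^{|\lambda|}-1<1/2$. In particular $\lambda>\lambda_0$. Integrating (12) gives $\log\psi_k=u_k(s+O(s^2))$, and hence

$$\delta_k/\psi_k=\delta_k-q_ku_k^2s+O(q_ku_k^2s^2).$$

Both $\delta_j/\psi_j$ and $\pi_ju_je^{c\lambda}$ are $O(1)$. Summing over $k$,

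$$|\ell(s)-\Delta+\sigma^2s|\le C_0(1+\sigma^2s^2)\qquad\text{for }|s|\le1/4.\tag{18}$$

(a) Let $s_1=1/\{4(1+\sigma)\}$. By (18), $|\ell(s)-\Delta|\le C_1(1+\sigma)$ for $|s|\le s_1$. Suppose $\Delta\ge2C_1(1+\sigma)$. Since $\ell$ is nonincreasing, $\ell\ge\Delta/2$ wherever it is defined to the left of $s_1$. Thus $\int_{-\infty}^0f\le2/\Delta$ and $\int_0^\infty f\ge s_1$, which gives $\rho_j\le8(1+\sigma)/\Delta$. For smaller positive $\Delta$ the claim is trivial once $C\ge2C_1$. The case $\Delta<0$ is symmetric.

(b) By enlarging $C_K$, we may assume that $\sigma$ is large in terms of $K$. Put $\zeta=\Delta/\sigma$, $f_1(x)=f(x/\sigma)$, $f_0(x)=e^{\zeta x-x^2/2}$ and $r=\sigma^{1/3}\le\sigma/4$. Integrating (18) gives

$$|\log f_1(x)-\log f_0(x)|\le C_0(|x|+|x|^3)/\sigma\le2C_0\qquad\text{for }|x|\le r.$$

Hence $\int_{-r}^r|f_1-f_0|=O_K(1/\sigma)$. For large $\sigma$, both $\log f_1$ and $\log f_0$ are at most $-r$ at $x=\pm r$. Both are concave and vanish at zero, so $f_1(x),f_0(x)\le e^{-|x|}$ for $|x|\ge r$. Therefore $\int_{\mathbb R}|f_1-f_0|=O_K(1/\sigma)$.

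The claim follows because $\int_{\mathbb R}f_0\ge\sqrt{2\pi}$ and $\int_{-\infty}^0f_0\big/\int_{\mathbb R}f_0=\Phi(-\zeta)$. □

**Step 2: Proof of Theorem 3.5.** Put $v=\sqrt V$. By (17), $\sigma\le v+\sqrt{|\Delta|}$. Lemma 6.1(a) then gives $K\ge z_\alpha+1$, depending only on $\alpha$, such that

$$p(t)\le\alpha\ \text{ if }\Delta\ge K(1+v),\qquad p(t)>\alpha\ \text{ if }\Delta\le-K(1+v).\tag{19}$$

These statements also hold outside the range of the lemma. Indeed, $t<y(S)$ gives $\Delta>0$ and $p(t)=0$, while $c\ge1$ gives $\Delta\le0$ and $p(t)=1$. Hence $|L_\alpha-\widehat T|\le K(1+v)$. This proves (3) whenever $v$ is at most a constant depending on $\alpha$.

Now let $v\ge2K$ and $0<\Delta\le2Kv$. Then

$$\Delta\le V\le\sum_{k\in S}q_kw_k^2\le d\bar w,$$

so $c=\bar w-\Delta/d\in[0,1)$. By (17), $0\le\sigma-v\le\Delta/(2v)\le K$. Lemma 6.1(b) therefore gives

$$p(t)=\Phi(-\Delta/v)+O_\alpha(1/v).$$

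The normal density is bounded below on $[-2K,0]$. So there is a constant $K'$, depending only on $\alpha$, with two properties when $v$ is large enough:

- $p(t)<\alpha$ for $z_\alpha v+K'\le\Delta\le2Kv$;
- $p(t)>\alpha$ at $\Delta=z_\alpha v-K'>0$.

The range $\Delta\ge2Kv$ is covered by (19). Thus $|\widehat T-L_\alpha-z_\alpha v|\le K'$. All constants above can be chosen uniformly for $\alpha$ in a compact subset of $(0,1/2)$. □

**Step 3: Proof of Corollary 3.6.** Sampford's design has density $d/\bar d$ with respect to $\nu$. Since $\nu$ is negatively associated and $0<q_i<1$, for $\theta>0$ we have

$$\mathbb E_\nu e^{-\theta d}\le\prod_i\mathbb E_\nu e^{-\theta q_i1\{i\in S\}}\le e^{-\theta\bar d+\theta^2\bar d/2}.$$

Let $\mathcal E=\{T<L_{\alpha'}\}$, and suppose $\nu(\mathcal E)>\alpha$. Jensen's inequality gives $\alpha\,e^{-\theta\mathbb E_\nu[d\mid\mathcal E]}\le\mathbb E_\nu e^{-\theta d}$. Optimizing over $\theta$,

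$$\mathbb E_\nu[d\mid\mathcal E]\ge\bar d-\sqrt{2\bar d\log(1/\alpha)}.$$

The Sampford probability of $\mathcal E$ is then $\nu(\mathcal E)\,\mathbb E_\nu[d\mid\mathcal E]/\bar d>\alpha'$, contradicting Theorem 3.4.

For the length, note that $\alpha'\in[\alpha/2,\alpha]$, that $z_{\alpha'}-z_\alpha=O_\alpha(\bar d^{-1/2})$, and that $\sqrt V\le\sqrt d\,\max_{i\in S}w_i$. Apply Theorem 3.5 at level $\alpha'$. □

## 7 Discussion

The regret-free inequality holds for all strongly Rayleigh designs of fixed size, and these designs also satisfy the explicit bound (2). For Sampford's design, one order-invariant interval combines finite-sample coverage, arbitrary inclusion probabilities and the normal width, with a remainder of optimal order.

The results have limits. The gain in width is not a pointwise domination, and the interval that [13] builds from $(E_i)$ can be shorter on particular samples. We have not evaluated $C_\alpha$ or run simulations. We do not know whether $\max_kB_k(\widetilde E)$ obeys Markov's inequality under every strongly Rayleigh design. The question in [13] of whether $K_n(E_1,\dots,E_n)$ is a p-value is also not settled here.
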